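\documentclass[11pt,reqno]{amsart}

\numberwithin{equation}{section}
\usepackage{amsmath,amssymb}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mG}{\mathbb{G}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\muo}{\mu_{\mathrm{opt}}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

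\begin{document}

\title[Exact comparison of the $\nu$-metric and the gap-metric]{An exact
comparison of the $\nu$-metric and the gap-metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\calA_+$ be the algebra of Laplace transforms of those complex
measures on $[0,+\infty)$ which are sums of an absolutely continuous and
an atomic measure. Sasane showed that the $\nu$-metric and the
gap-metric give the same topology on scalar stabilizable plants over
$\calA_+$. We find the exact quantitative form of this equivalence, at
every stabilizable plant and for any number of inputs and outputs. If
the plant has optimal stability margin $\mu$, then the $\nu$-ball of
radius $r<1$ about it has gap radius exactly $\min\{1,r/\mu\}$.
Moreover, whenever $0<\mu g<r\leq g<1$, some stabilizable plant lies at
$\nu$-distance $r$ and gap distance $g$ from it. We also determine the
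gap radius of $\nu$-balls whose radius varies with frequency. Finally,
among plants whose graph has an isometric symbol over $\calA_+$, we show
that $\nu$-convergence and gap convergence to a plant are equivalent if
and only if that plant is stabilizable.
\end{abstract}

\maketitle

\section{Introduction}

In the factorization approach to feedback, one fixes an integral domain
$R$ whose elements count as stable, and models plants and controllers by
matrices over its fraction field $\mF(R)$. The {\em stabilization
problem} then reads:

\medskip

\begin{center}
\parbox{11cm}{For a plant $P\in\mF(R)^{p\times m}$, construct a
controller $C\in\mF(R)^{m\times p}$ for which
$$
H(P,C):=\mat{P\\ I}(I-CP)^{-1}\mat{-C& I}
$$
exists and has all its entries in $R$.}
\end{center}

\medskip

\noindent Since a model is never exact, the {\em robust} version of the
problem asks that $C$ work on a whole neighbourhood of $P$. Two metrics
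are commonly used to describe such neighbourhoods. The {\em gap-metric}
$d_g$ of Zames and El-Sakkary \cite{ZamElS} compares the graphs of two
plants as subspaces of a Hardy space. The {\em $\nu$-metric} $d_\nu$ of
Vinnicombe \cite{Vin} compares the plants one frequency at a time: it is
the supremum of their chordal distance $\kappa_{P,Q}(iy)$, provided that
a winding number condition holds. For rational plants, Vinnicombe proved
\begin{equation}\label{eq_Vin}
\muo(P)\,d_g(P,Q)\leq d_\nu(P,Q)\leq d_g(P,Q),
\end{equation}
where $\muo(P)$ is the supremum of $\|H(P,C)\|_\infty^{-1}$ over the
stabilizing controllers.

Ball and Sasane \cite{BalSas} carried the $\nu$-metric over to several
rings of irrational transfer functions. One of these is the algebra
$\calA_+$ described in the abstract, which accommodates delays. Sasane
\cite[Theorem~1.1]{Sas} then showed that $d_\nu$ and $d_g$ give the same
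topology on the scalar stabilizable plants over $\calA_+$, by
establishing \eqref{eq_Vin} for them. Rupp and Sasane \cite{RupSas}
obtained the same conclusion for a second extension of the $\nu$-metric.
Both papers ask about matrix plants.

These results leave open how far apart the two metrics really are near a
given plant, and whether stabilizability is needed for them to be
equivalent. We answer both questions. Throughout, $p,m\geq1$ are
arbitrary, coefficients are complex, and $\mS$ is the set of $p\times m$
plants which are stabilizable over $\calA_+$.

\begin{theorem}\label{thm_main}
Let $P\in\mS$ and $\mu=\muo(P)$.
\begin{enumerate}
\item The inequalities \eqref{eq_Vin} hold for all $Q\in\mS$, and for
$0<r<1$,
$$
\sup\{d_g(P,Q): Q\in\mS,\ d_\nu(P,Q)\leq r\}=\min\{1,r/\mu\}.
$$
\item If $0<g<1$ and $\mu g<r\leq g$, then there is a $Q\in\mS$ with
$$
d_\nu(P,Q)=r\quad\text{and}\quad d_g(P,Q)=g.
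$$
This is also true for $r=\mu g$, provided that $p\leq m$ or that $P$ is
rational.
\item If $p=m$ and $r=\mu g$, then $Q$ in {\em (2)} can be chosen with
$\muo(Q)=\mu$. If $P$ is rational, this $Q$ can be taken rational and of
the same McMillan degree as $P$, poles at infinity being counted.
\end{enumerate}
\end{theorem}

Part (1) contains Sasane's theorem and its matrix version, and gives the
exact modulus of continuity of the identity map
$(\mS,d_\nu)\to(\mS,d_g)$ at each point. In particular, this continuity
is uniform over a family of nominal plants precisely when $\muo$ is
bounded away from zero on the family. By (3), for square plants the
constant in \eqref{eq_Vin} cannot be improved by admitting only
perturbations with the same optimal margin and the same order.

The estimate does improve if one knows at which frequencies the plants
differ. By a {\em weight} we mean a real-valued function $w$ on $i\mR$
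with $\inf w>0$ which belongs to $\calA$, the two-sided counterpart of
$\calA_+$. Put
\begin{equation}\label{eq_Lambda}
\Lambda_P(w):=\inf\{\|wH(P,C)\|_\infty: C\text{ stabilizes }P\}.
\end{equation}
Thus $\Lambda_P(1)=1/\muo(P)$, and
$\|w\|_\infty\leq\Lambda_P(w)\leq\|w\|_\infty/\muo(P)$. We shall see
that both extremes occur for every $P\in\mS$.

\begin{theorem}\label{thm_weight}
Let $P\in\mS$ and let $w$ be a weight.
\begin{enumerate}
\item We have
$$
\sup\{d_g(P,Q): Q\in\mS,\ d_\nu(P,Q)<1,\ \kappa_{P,Q}\leq w\}
=\min\{1,\Lambda_P(w)\}.
$$
\item If $\Lambda_P(w)<1$, then
$$
\{d_g(P,Q): Q\in\mS,\ d_\nu(P,Q)<1,\ \kappa_{P,Q}=w\}
$$
is a nonempty interval with end points $\|w\|_\infty$ and
$\Lambda_P(w)$. It contains $\Lambda_P(w)$ if $p\leq m$, and also if $P$
is rational and $w$ is constant.
\end{enumerate}
\end{theorem}

The formulas for $d_\nu$ and $d_g$ make sense on the larger class $\mG$
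of plants whose graph is the range of an isometric multiplier with
entries in $\calA_+$. Within this class, stabilizability is exactly the
right hypothesis.

\begin{theorem}\label{thm_converse}
Let $P\in\mG$. If $P$ is stabilizable, then \eqref{eq_Vin} holds for all
$Q\in\mG$. If it is not, then there are $Q_j\in\mG$ with
$d_\nu(P,Q_j)\to0$ and $d_g(P,Q_j)\to1$.
\end{theorem}

The upper bounds for $d_g$ in these theorems come from Vinnicombe's
argument, also used in \cite{Sas}, applied frequency by frequency. Our
contribution is the construction of plants which match them; we know of
no earlier version of these exact statements, even for scalar rational
plants. The idea is to attach to $Q$ one matrix $B$ over $\calA_+$, so
that $d_\nu(P,Q)$ and $d_g(P,Q)$ become two norms of $B$, and then to
show that $B$ can be prescribed. For the second step we adapt the
classical construction of unitary solutions of the Nehari problem
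\cite{AAK,DymGoh}, in the indefinite metric form going back to Ball and
Helton \cite{BalHel}. Related factorization methods were developed for
almost periodic functions in \cite{RSW} and for $\calA_+$ in \cite{Mik},
and were used to describe $\nu$-balls of rational plants in \cite{Can}.

The remaining sections contain the following.
\begin{enumerate}
\item Section~\ref{sec_index} lists the notation.
\item Section~\ref{sec_nu} sets up the $\nu$-metric and rewrites
$\Lambda_P(w)$ in terms of a B\'ezout equation.
\item Section~\ref{sec_gap} expresses the gap as a norm of $B$, and
constructs plants with prescribed $B$.
\item Section~\ref{sec_proofs} proves the three theorems and ends with
the one case of Theorem~\ref{thm_main}(2) that we leave open.
\end{enumerate}

\section{Notation index}\label{sec_index}

\begin{center}
\begin{tabular}{|c||l|}\hline
Notation & Meaning and place of definition\\ \hline\hline
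$\calA,\ \calA_+,\ W$ & the algebras and the index (\S\ref{sub_alg})\\ \hline
$F^*,\ |F|,\ T_F$ & adjoint, pointwise norm, Toeplitz operator (\S\ref{sub_alg})\\ \hline
$\mS,\ \mG$ & classes of plants (\S\ref{sub_S}, \S\ref{sub_G})\\ \hline
$G_P,\ \tG_P$\rule{0pt}{2.6ex} & graph symbols (\S\ref{sub_S}, \S\ref{sub_G})\\ \hline
$\calG_P,\ \Pi_P$ & graph, projection onto it (\S\ref{sub_G}, Definition~\ref{def_gap})\\ \hline
$\kappa_{P,Q},\ d_\nu$ & chordal distance, $\nu$-metric (Definition~\ref{def_nu})\\ \hline
$d_g$ & gap-metric (Definition~\ref{def_gap})\\ \hline
$\Lambda_P(w)$ & optimal weighted closed loop norm \eqref{eq_Lambda}\\ \hline
$\calK_P$\rule{0pt}{2.6ex} & right inverses of $\tG_P$ (\S\ref{sub_K})\\ \hline
$M_P,\ \|\cdot\|_P,\ \Gamma_P$ & see \eqref{eq_norm} and \eqref{eq_Hankel}\\ \hline
\end{tabular}
\end{center}

\section{The $\nu$-metric}\label{sec_nu}

\subsection{The algebras $\calA$ and $\calA_+$}\label{sub_alg}
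The Banach algebra $\calA$ consists of the functions
$$
F(iy)=\int_\mR e^{-iyt}f_a(t)\,dt+\sum_k f_ke^{-iyt_k}\qquad(y\in\mR),
$$
where $f_a\in L^1(\mR)$, $(f_k)\in\ell^1$ and the $t_k$ are distinct
real numbers. The norm is $\|f_a\|_{L^1}+\sum|f_k|$. The series is the
almost periodic part $F_{AP}$ of $F$. The subalgebra $\calA_+$ is
obtained by requiring that $f_a$ vanish on $(-\infty,0)$ and that all
$t_k\geq0$. Hardy spaces refer to the right half plane, so that
$\calA_+=\calA\cap H^\infty$. We write $H^2$ also for its vector-valued
versions, and $\inv$ for the group of units of a ring.

For a matrix function $F$ on $i\mR$, $F^*$ is the pointwise adjoint,
$|F|$ is the pointwise operator norm, and $\|F\|_\infty=\sup|F|$. The
Toeplitz operator $T_F$ on $H^2$ is multiplication by $F$ followed by
orthogonal projection onto $H^2$. We have $T_F^*=T_{F^*}$, and
$T_{U^*FV}=T_U^*T_FT_V$ when $U,V$ have entries in $H^\infty$. We use
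the following known facts.

\begin{itemize}
\item[(F1)] An element $f\in\calA$ is invertible if and only if
$\inf|f|>0$ on $i\mR$ (the Wiener--Pitt theorem; see
\cite[\S5.3]{BalSas}). Hence $F\in\calA_+^{k\times k}$ belongs to
$GL_k(\calA_+)$ as soon as it is invertible over $H^\infty$, or
equivalently, as soon as $T_F$ is invertible.
\item[(F2)] For $F\in\calA_+^{l\times k}$ with $k<l$, the following are
equivalent \cite{SasH}: $F$ is left invertible over $\calA_+$; $F$ forms
the first $k$ columns of an element of $GL_l(\calA_+)$; there is a
$\delta>0$ with $F(s)^*F(s)\geq\delta I$ for $\operatorname{Re}s\geq0$.
\item[(F3)] For $f\in\inv\calA$, let $W(f)\in\mR\times\mZ$ consist of
the average winding number of $f_{AP}$ and the winding number of
$f/f_{AP}$. Then $W$ is a locally constant homomorphism and
$W(f^*)=-W(f)$. An element $f\in\calA_+\cap\inv\calA$ is a unit of
$\calA_+$ if and only if $W(f)=0$ \cite[\S5.3]{BalSas}.
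\end{itemize}

We say that a square matrix $F$ over $\calA$ has {\em index zero} if
$\det F\in\inv\calA$ and $W(\det F)=0$. The next lemma is essentially
known (compare \cite[\S5.2]{Mik}). We derive it from two standard cases.

\begin{lemma}\label{lem_fact}
Let $F\in\calA^{k\times k}$ and suppose that $T_F$ is invertible. Then
$F=U^*V$ with $U,V\in GL_k(\calA_+)$; in particular, $F$ has index zero.
If $F=F^*$, then $F=V^*JV$ with $V\in GL_k(\calA_+)$ and
$J=\diag(I_l,-I_{k-l})$ for some $l$. If $F$ is rational, so is $V$.
\end{lemma}

\begin{proof}
The implication from invertibility of $T_F$ to $F=U^*V$ is a theorem of
Karlovich when $F=F_{AP}$ (see \cite{BKS}), and of Gohberg and Kre\u{\i}n
when $F_{AP}=I$ \cite{GohKre}.

In general, choose $y_j\to\infty$ with $F_{AP}(\cdot+iy_j)\to F_{AP}$
uniformly. The translates $F_j=F(\cdot+iy_j)$ converge boundedly and
pointwise to $F_{AP}$. So $T_{F_j}\to T_{F_{AP}}$ and
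$T_{F_j}^*\to T_{F_{AP}}^*$ strongly. Each $T_{F_j}$ is unitarily
equivalent to $T_F$, so $T_{F_{AP}}$ and its adjoint are bounded below.
Thus $F_{AP}=U_1^*V_1$ with $U_1,V_1\in GL_k(\calA_+)$. Now
$(U_1^*)^{-1}FV_1^{-1}$ has almost periodic part $I$ and an invertible
Toeplitz operator. Factoring it gives $F=U^*V$, and $F$ has index zero
by (F3).

If $F=F^*$, then $UV^{-1}=(UV^{-1})^*$, so $UV^{-1}$ is a constant
invertible Hermitian matrix. A congruence reduces it to $J$. If $F$ is
rational, then $V=(U^*)^{-1}F$ continues meromorphically to $\mC$ and is
bounded near infinity, so it is rational.
\end{proof}

In particular, if $F=F^*\geq\delta I$ with $\delta>0$, then $F=V^*V$.
Applying this to $w^2$, we see that every weight $w$ equals $|\omega|$
for some $\omega\in\inv\calA_+$.

\subsection{The class $\mS$}\label{sub_S}
Put $n=p+m$. Given factorizations
$P=ND^{-1}=\widetilde D^{-1}\widetilde N$ over $\calA_+$, set
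$$
G=G_P=\mat{N\\ D},\qquad \tG=\tG_P=\mat{-\widetilde D&\widetilde N}.
$$
The factorizations are {\em coprime} if $G$ is left invertible and $\tG$
is right invertible over $\calA_+$. They are {\em normalized} if
$G^*G=I$ and $\tG\tG^*=I$. A plant is stabilizable if and only if it has
coprime factorizations; see \cite[Remark~2.3]{BalSas} and \cite{BruSas}.

A right coprime factorization is enough. Indeed, complete $G$ to an
invertible matrix by (F2). The last $p$ rows of the inverse form a right
invertible matrix which annihilates $G$, and so give a left coprime
factorization. Lemma~\ref{lem_fact} allows us to normalize $G$ and,
after transposition, $\tG$. For $P\in\mS$ we always take normalized
coprime factorizations, rational ones if $P$ is rational. Then
$[\,G\ \ \tG^*\,]$ is unitary on $i\mR$, that is,
\begin{equation}\label{eq_unitary}
GG^*+\tG^*\tG=I.
\end{equation}
If $\tG x=0$, then $x=GG^*x$, and hence $G^*x=Lx$ for each left inverse
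$L$ of $G$. Therefore
\begin{equation}\label{eq_exact}
\tG x=0\quad\Longrightarrow\quad x=GLx.
\end{equation}

\subsection{The class $\mG$}\label{sub_G}
The {\em graph} of $P\in\mF(\calA_+)^{p\times m}$ is
$$
\calG_P=\left\{\smat{x_1\\ x_2}\in H^2(\mC^{p+m}): x_1=Px_2\right\}.
$$
We write $P\in\mG$ if $\calG_P=G_PH^2$ for some
$G_P\in\calA_+^{n\times m}$ with $G_P^*G_P=I$. Such a
$G_P=\smat{N\\ D}$ is unique up to a constant unitary right factor, and
it satisfies $\det D\not\equiv0$ and $P=ND^{-1}$. By \eqref{eq_exact},
$\mS\subset\mG$ and the two uses of the symbol $G_P$ agree. A plant
$P\in\mG$ is in $\mS$ exactly when $G_P$ is left invertible over
$\calA_+$.

The following criterion, needed only for Theorem~\ref{thm_converse}, is
a form of the description of weak coprimeness in \cite{Smi}.

\begin{lemma}\label{lem_graph}
Let $F=\smat{N\\ D}\in\calA_+^{n\times m}$ with $\det D\not\equiv0$ and
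$F^*F\geq\delta I$ on $i\mR$, where $\delta>0$. Then $FH^2$ is the graph
of $ND^{-1}$ if and only if the $m\times m$ minors of $F$ have no common
nonconstant inner divisor. In that case $ND^{-1}\in\mG$.
\end{lemma}

\begin{proof}
An element of the graph has the form $Fu$, where $u\in L^2$ because
$F^*F\geq\delta I$. The set $\{f\in H^\infty: fu\in H^2\}$ is a
weak-$*$ closed ideal, and it contains the minors by Cramer's rule. It
is therefore generated by an inner function which divides all the
minors. If this function is constant, then $u\in H^2$.

Conversely, let a nonconstant inner function $\vartheta$ divide all the
minors. By McCoy's theorem, an $n\times m$ matrix over a nonzero
commutative ring whose $m\times m$ minors vanish has a nonzero kernel.
Applied to $H^\infty/\vartheta H^\infty$, this gives
$x\in(H^\infty)^m$ such that $\vartheta$ divides $Fx$ but not $x$. Then
$Fx/((s+1)\vartheta)$ lies in the graph but not in $FH^2$.

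For the last assertion, factor $F^*F=V^*V$ and use the symbol $FV^{-1}$.
\end{proof}

For example, $1/((s+1)(1-2e^{-s}))$ belongs to $\mG\setminus\mS$. Here
$N=1/(s+1)$ is outer, $D=1-2e^{-s}$ satisfies $|D|\geq1$ on $i\mR$, and
$(N,D)\to0$ along the points $\log2+2\pi ij$.

\begin{definition}[$\nu$-metric]\label{def_nu}
For $P,Q\in\mG$, let $\kappa_{P,Q}=|(I-G_PG_P^*)G_Q|$, and
$$
d_\nu(P,Q)=\begin{cases}
\|\kappa_{P,Q}\|_\infty&\text{if $G_P^*G_Q$ has index zero},\\
1&\text{otherwise}.
\end{cases}
$$
\end{definition}

If $P\in\mS$, then $\kappa_{P,Q}=|\tG_PG_Q|$ by \eqref{eq_unitary}. So
on $\mS$ this is the metric of \cite[Definition~2.8 and
Theorem~2.11]{BalSas}.

\subsection{The set $\calK_P$}\label{sub_K}
For $P\in\mS$, let $\calK_P=\{K\in\calA_+^{n\times p}:\tG K=I\}$. Given
$K\in\calK_P$, apply \eqref{eq_exact} to $I-K\tG$. This produces a
matrix $L$ over $\calA_+$ with
\begin{equation}\label{eq_Bezout}
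GL+K\tG=I,
\end{equation}
and necessarily $LG=I$. Every left inverse $L$ of $G$ over $\calA_+$
occurs in this way: take $K=(I-GL)K_0$ for any $K_0\in\calK_P$.

\begin{proposition}\label{prop_K}
For $P\in\mS$ and every weight $w$,
$$
\Lambda_P(w)=\inf_{K\in\calK_P}\|wK\|_\infty.
$$
\end{proposition}

\begin{proof}
An idempotent matrix other than $0$ and $I$ has the same norm as its
complementary idempotent. So \eqref{eq_Bezout} gives $|GL|=|K\tG|=|K|$,
and the infimum above equals $\inf\{\|wGL\|_\infty: LG=I\}$.

If $C$ stabilizes $P$, then $\tG H(P,C)=0$ and $H(P,C)G=G$. By
\eqref{eq_exact}, $H(P,C)=GL$ for a left inverse $L$ of $G$ over
$\calA_+$. Conversely, let $L=[\,X\ \ Y\,]$ be such a left inverse. If
$\det Y\not\equiv0$, then $C=-Y^{-1}X$ gives $H(P,C)=GL$.

It remains to see that these $L$ are dense among all left inverses. By
\eqref{eq_Bezout}, $\smat{L\\ \tG}$ is invertible, so
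$\smat{Y(1)\\ \widetilde N(1)}$ has rank $m$. Hence
$Y(1)+E\widetilde N(1)$ is invertible for some constant matrix $E$. The
polynomial $t\mapsto\det(Y(1)+tE\widetilde N(1))$ is then nonzero, and
the left inverse $L+tE\tG$ has the required property for all small
$t\neq0$.
\end{proof}

\section{The gap-metric}\label{sec_gap}

\begin{definition}[Gap-metric]\label{def_gap}
For $P\in\mG$, let $\Pi_P=T_{G_P}T_{G_P}^*$ be the orthogonal projection
of $H^2(\mC^n)$ onto $\calG_P$. For $P,Q\in\mG$, put
$d_g(P,Q)=\|\Pi_P-\Pi_Q\|$.
\end{definition}

As for any two orthogonal projections, $d_g(P,Q)$ is the larger of
$\|(I-\Pi_P)\Pi_Q\|$ and $\|(I-\Pi_Q)\Pi_P\|$. With $A=G_P^*G_Q$, the
squares of these numbers are $\|I-T_A^*T_A\|$ and $\|I-T_AT_A^*\|$. If
$T_A$ is invertible, then $T_A^*T_A$ and $T_AT_A^*$ are unitarily
equivalent. Consequently (compare \cite{GeoSmi}),
\begin{equation}\label{eq_gap}
\begin{gathered}
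d_g(P,Q)<1\iff T_A\text{ is invertible},\\
\text{and in this case }\ d_g(P,Q)^2=\|I-T_A^*T_A\|.
\end{gathered}
\end{equation}

For the rest of this section we fix $P\in\mS$, with symbols $G$ and
$\tG$. The operator $T_{\tG}$ is a surjective contraction with kernel
$\calG_P$. We may thus define
\begin{equation}\label{eq_norm}
M=M_P=(T_{\tG}T_{\tG}^*)^{-1/2},\qquad
\|B\|_P=\|MT_B\|\quad(B\in\calA_+^{p\times k}).
\end{equation}
Then $M\geq I$, and $MT_{\tG}$ is a coisometry with kernel $\calG_P$.
Hence
\begin{equation}\label{eq_proj}
I-\Pi_P=T_{\tG}^*M^2T_{\tG}.
\end{equation}
Since $MT_B=MT_{\tG}T_{KB}$ for $K\in\calK_P$, we also have
\begin{equation}\label{eq_sandwich}
\|B\|_\infty\leq\|B\|_P\leq\|KB\|_\infty\qquad(K\in\calK_P).
\end{equation}
Let $\Gamma=\Gamma_P$ be the Hankel operator which sends $f\in H^2$ to
the component of $\tG^*f$ orthogonal to $H^2$. As $\tG\tG^*=I$,
\begin{equation}\label{eq_Hankel}
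M^{-2}=I-\Gamma^*\Gamma.
\end{equation}

The expression for the gap in the next proposition is a variant of
Georgiou's formula \cite{Geo}.

\begin{proposition}\label{prop_norms}
Let $Q\in\mG$, $A=G^*G_Q$ and $B=\tG G_Q$. Then
\begin{equation}\label{eq_AB}
I-T_A^*T_A=T_B^*M^2T_B.
\end{equation}
If $d_g(P,Q)<1$, then $d_\nu(P,Q)=\|B\|_\infty$ and $d_g(P,Q)=\|B\|_P$.
In all cases, $d_\nu(P,Q)\leq d_g(P,Q)$.
\end{proposition}

\begin{proof}
To get \eqref{eq_AB}, multiply \eqref{eq_proj} by $T_{G_Q}^*$ on the
left and $T_{G_Q}$ on the right. If $d_g(P,Q)<1$, then \eqref{eq_gap}
gives $d_g(P,Q)=\|B\|_P$, and $A$ has index zero by
Lemma~\ref{lem_fact}. The last assertion follows from
\eqref{eq_sandwich}, and is trivial when $d_g(P,Q)=1$.
\end{proof}

\begin{lemma}\label{lem_small}
Let $F\in\calA_+^{n\times m}$ satisfy $F^*F=I$, and put $A=G^*F$ and
$B=\tG F$. Suppose that $A$ has index zero and that $\|KB\|_\infty<1$
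for some $K\in\calK_P$. Then $F$ is left invertible over $\calA_+$, and
$T_A$ is invertible.
\end{lemma}

\begin{proof}
With $L$ as in \eqref{eq_Bezout}, we have $A^*(LF)=I-F^*KB$. The path
$t\mapsto\det(I-tF^*KB)$, $0\leq t\leq1$, lies in $\inv\calA$, so the
right side has index zero. Hence $LF$ has index zero, and
$LF\in GL_m(\calA_+)$ by (F3). This proves the first claim. The second
follows because $T_A^*T_{LF}=I-T_{F^*KB}$ is invertible.
\end{proof}

We now go in the opposite direction, from $B$ to a plant. Part (1) below
is a result of the same kind as the lemma of Mikkola used in
\cite[\S4]{Sas}. Part (2) is what makes exact statements possible.

\begin{proposition}\label{prop_realize}
Let $B\in\calA_+^{p\times k}$ and $\|B\|_P<1$.
\begin{enumerate}
\item There is an $F\in\calA_+^{n\times k}$ with $\tG F=B$ and
$\|F\|_\infty\leq1$.
\item If $k=m$, then $F$ can be chosen so that $F^*F=I$, the operator
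$T_{G^*F}$ is invertible, and the determinant of the last $m$ rows of
$F$ is not identically zero. If $P$ and $B$ are rational, this $F$ can
be taken rational.
\end{enumerate}
\end{proposition}

\begin{proof}
$\underline{1}^\circ$ {\em An indefinite factorization.} Choose
$K\in\calK_P$, rational if $P$ is, and put
$$
\Delta=KB,\qquad Z=\mat{G&\Delta},\qquad
\Phi=Z^*Z-\mat{0&0\\0&I_k}
=\mat{I&G^*\Delta\\ \Delta^*G&\Delta^*\Delta-I}.
$$
By \eqref{eq_proj}, the Schur complement of the upper left block of
$T_\Phi$ is
$$
\Sigma=T_\Delta^*(I-\Pi_P)T_\Delta-I=T_B^*M^2T_B-I\leq-(1-\|B\|_P^2)I.
$$
So $T_\Phi$ is invertible. The pointwise Schur complement in $\Phi$ is
$B^*B-I$, which is negative definite. Thus Lemma~\ref{lem_fact} gives
$$
\Phi=V^*JV,\qquad J=\mat{I_m&0\\0&-I_k},\qquad
V=\mat{V_{11}&V_{12}\\ V_{21}&V_{22}}\in GL_{m+k}(\calA_+).
$$

\smallskip\noindent
$\underline{2}^\circ$ {\em The block $V_{11}$ is invertible.} Comparing
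upper left blocks, we find $V_{11}^*V_{11}-V_{21}^*V_{21}=I$. So
$T_{V_{11}}$ is bounded below. Suppose that $T_{V_{11}}^*x=0$, and let
$u=\smat{u_1\\u_2}=V^{-1}\smat{x\\0}$. The first component of
$T_\Phi u=T_V^*\smat{x\\0}$ vanishes, which means that
$u_1=-T_G^*T_\Delta u_2$. Therefore
$$
\|x\|^2=\langle T_\Phi u,u\rangle=\langle\Sigma u_2,u_2\rangle\leq0.
$$
So $x=0$, and $V_{11}\in GL_m(\calA_+)$ by (F1). The matrix
$S=V_{21}V_{11}^{-1}$ satisfies
$I-S^*S=(V_{11}^{-1})^*V_{11}^{-1}\geq\|V_{11}\|_\infty^{-2}I$. Hence
$\|S\|_\infty<1$.

\smallskip\noindent
$\underline{3}^\circ$ {\em A family of solutions.} For a constant
contraction $E\in\mC^{m\times k}$, define $X$ and $Y$ over $\calA_+$ by
$$
V\mat{X\\Y}=\mat{E\\I_k}.
$$
Multiplication on the left by $[\,-S\ \ I\,]$ gives
$(V_{22}-SV_{12})Y=I-SE$. The right side is invertible over $\calA_+$ by
(F1), and hence so is $Y$. Put
$$
F=Z\mat{X\\Y}Y^{-1}=\Delta+GXY^{-1}.
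$$
Then $\tG F=B$, and
$$
Y^*(F^*F-I)Y=\mat{X\\Y}^*\Phi\mat{X\\Y}=E^*E-I.
$$
This proves (1). If $P$ and $B$ are rational, then so are $\Phi$, $V$
and $F$.

\smallskip\noindent
$\underline{4}^\circ$ {\em Unitary parameters.} Let $k=m$ and let $E$ be
unitary. Then $F^*F=I$. Since $G^*Z$ is the first block row of
$\Phi=V^*JV$,
$$
G^*FY=V_{11}^*E-V_{21}^*=\big((I-ES)V_{11}\big)^*E.
$$
Both $(I-ES)V_{11}$ and $EY^{-1}$ belong to $GL_m(\calA_+)$, so
$T_{G^*F}$ is invertible.

It remains to choose $E$. Take $s_0$ with $\det D(s_0)\neq0$, where $D$
is the lower block of $G$. The last $m$ rows $[\,\alpha\ \ \beta\,]$ of
$(ZV^{-1})(s_0)$ have rank $m$, and the last $m$ rows of $(FY)(s_0)$
equal $\alpha E+\beta$. Write $\alpha=H_1U_1$ and $\beta=H_2U_2$ with
$H_j\geq0$ and $U_j$ unitary. The rank condition says that
$\ker H_1\cap\ker H_2=\{0\}$. For $E=U_1^*U_2$, the matrix
$\alpha E+\beta=(H_1+H_2)U_2$ is therefore invertible.
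\end{proof}

\begin{corollary}\label{cor_realize}
Let $w$ be a weight with $\Lambda_P(w)<1$, and let
$B\in\calA_+^{p\times m}$ satisfy $|B|\leq w$. Then there is a $Q\in\mS$
with a symbol $G_Q$ such that
$$
\tG G_Q=B,\qquad d_\nu(P,Q)=\|B\|_\infty,\qquad d_g(P,Q)=\|B\|_P<1.
$$
If $P$ and $B$ are rational, $Q$ can be taken rational.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop_K} and \eqref{eq_sandwich},
$\|B\|_P\leq\|KB\|_\infty<1$ for some $K\in\calK_P$. Take
$F=\smat{N_1\\D_1}$ from Proposition~\ref{prop_realize}(2). The matrix
$G^*F$ has index zero by Lemma~\ref{lem_fact}, so $F$ is left invertible
by Lemma~\ref{lem_small}. Thus $Q=N_1D_1^{-1}\in\mS$, with $G_Q=F$. Now
apply \eqref{eq_gap} and Proposition~\ref{prop_norms}.
\end{proof}

The last two results of this section determine the possible values of
$\|B\|_P$ when $|B|$ is given. For $w=1$, the first equality below is,
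by \eqref{eq_Hankel}, the Glover--McFarlane formula
$\muo(P)^2=1-\|\Gamma\|^2$ \cite{GloMcF,GeoSmi}.

\begin{proposition}\label{prop_sup}
Let $w=|\omega|$ be a weight, where $\omega\in\inv\calA_+$. Then
$$
\Lambda_P(w)=\|\omega I_p\|_P=\sup_\theta\|\omega\theta\|_P,
$$
where $\theta$ runs over the rational columns in $\calA_+^{p\times1}$
with $|\theta|=1$ on $i\mR$. The supremum is attained if $P$ is rational
and $w$ is constant.
\end{proposition}

\begin{proof}
By \eqref{eq_sandwich} and Proposition~\ref{prop_K},
$\|\omega I_p\|_P\leq\Lambda_P(w)$. If $t>\|\omega I_p\|_P$, apply
Proposition~\ref{prop_realize}(1) to $B=t^{-1}\omega I_p$. Then
$K=t\omega^{-1}F$ belongs to $\calK_P$ and $\|wK\|_\infty\leq t$. This
proves the first equality.

Clearly $\|\omega\theta\|_P\leq\|\omega I_p\|_P$. Let
$f\in H^2(\mC^p)$ be rational with $\|f\|=1$. By the Fej\'er--Riesz
theorem, there is a rational outer function $h\in H^2$ with $|h|=|f|$ on
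$i\mR$. Then $\theta=f/h$ is a column of the stated kind, and
$$
\|\omega\theta\|_P\geq\|M(\omega\theta h)\|=\|M(\omega f)\|.
$$
Rational functions are dense in $H^2$, so the second equality follows.

If $P$ is rational, then $\Gamma$ vanishes on $bH^2$ for some finite
Blaschke product $b$. By \eqref{eq_Hankel}, $M$ is the identity on
$bH^2$. The orthogonal complement of $bH^2$ is finite-dimensional and
consists of rational functions. So $M$ attains its norm at a rational
$f$. When $w$ is constant, so is $\omega$, and this $f$ gives a
maximizing $\theta$.
\end{proof}

\begin{lemma}\label{lem_delay}
If $B\in\calA_+^{p\times m}$ and $\|B\|_\infty<g<\|B\|_P$, then
$\|\varphi B\|_P=g$ for some inner function $\varphi\in\calA_+$.
\end{lemma}

\begin{proof}
Let $e_\tau(s)=e^{-s\tau}$, $\tau>0$. The norm of $\Gamma T_{e_\tau}$ is
at most the distance from $e_\tau\tG^*$ to the matrices over $H^\infty$.
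This distance is bounded by the total variation on $(\tau,\infty)$ of
the measure whose transform is $\tG$, so it tends to $0$ as
$\tau\to\infty$. By \eqref{eq_Hankel}, $M^2=I+M^2\Gamma^*\Gamma$, and
thus
$$
\|e_\tau B\|_P^2\leq\|B\|_\infty^2\big(1+\|M\|^2\|\Gamma T_{e_\tau}\|\big).
$$
Fix $\tau$ with $\|e_\tau B\|_P<g$. The inner functions
$$
\varphi_a=\frac{e_\tau+a}{1+ae_\tau}\in\calA_+\qquad(0\leq a<1)
$$
depend continuously on $a$ in the supremum norm, so
$a\mapsto\|\varphi_aB\|_P$ is continuous. As $a\to1$, we have
$\varphi_a\to1$ almost everywhere on $i\mR$. Hence
$MT_{\varphi_aB}\to MT_B$ strongly, and
$\liminf_{a\to1}\|\varphi_aB\|_P\geq\|B\|_P>g$. The intermediate value
theorem finishes the proof.
\end{proof}

\section{Comparison of the $\nu$-metric and the gap-metric}\label{sec_proofs}

\begin{proof}[Proof of Theorem~\ref{thm_weight}]
Write $\Lambda=\Lambda_P(w)$, and suppose first that $\Lambda<1$. Let
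$Q\in\mG$ satisfy $d_\nu(P,Q)<1$ and $\kappa_{P,Q}\leq w$, and put
$B=\tG_PG_Q$. Take any $K\in\calK_P$ with $\|wK\|_\infty<1$.
Lemma~\ref{lem_small} and \eqref{eq_gap} show that $d_g(P,Q)<1$. So
$d_g(P,Q)=\|B\|_P\leq\|wK\|_\infty$, by Proposition~\ref{prop_norms} and
\eqref{eq_sandwich}. Taking the infimum over $K$, we obtain
\begin{equation}\label{eq_upper}
d_g(P,Q)\leq\min\{1,\Lambda\}.
\end{equation}
This is trivially true when $\Lambda\geq1$ as well.

Next we prove (2). By \eqref{eq_upper} and the inequality
$d_\nu\leq d_g$, the set in question lies in $[\|w\|_\infty,\Lambda]$.
By Corollary~\ref{cor_realize}, it contains $\|B\|_P$ for every $B$ in
$$
\calB=\{B\in\calA_+^{p\times m}:|B|=w\}.
$$
The set $\calB$ contains the matrices $[\,\omega\theta\ \ 0\,]$, with
$\omega$ and $\theta$ as in Proposition~\ref{prop_sup}. Thus it is
nonempty and $\sup_{B\in\calB}\|B\|_P=\Lambda$. It is also stable under
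multiplication by inner functions from $\calA_+$. By
Lemma~\ref{lem_delay}, every number strictly between $\|w\|_\infty$ and
$\Lambda$ is therefore attained. If $p\leq m$, the value $\Lambda$ is
attained at $B=[\,\omega I_p\ \ 0\,]$. If $P$ is rational and $w$ is
constant, it is attained by the last part of Proposition~\ref{prop_sup}.

Finally, apply (2) to $tw$, where $0<t\leq1$ and $t\Lambda<1$. This
shows that the supremum in (1) is at least $t\Lambda$. Together with
\eqref{eq_upper}, this proves (1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
(1) The formula for the supremum is Theorem~\ref{thm_weight}(1) for the
constant weight $w=r$, since $\Lambda_P(r)=r/\mu$. It implies the first
inequality in \eqref{eq_Vin} when $d_\nu(P,Q)<1$, and that inequality is
trivial otherwise. The second is in Proposition~\ref{prop_norms}.

\smallskip\noindent
(2) If $r=\mu g$, apply Theorem~\ref{thm_weight}(2) with $w=r$. Suppose
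now that $\mu g<r\leq g$. Take $K_0\in\calK_P$ and put
$K=K_0-G\,G(0)^*K_0(0)$. Then $K\in\calK_P$, and $G^*K$ vanishes at $0$.
Define
$$
w_t=r\big(1+\tr(K^*GG^*K)\big)^{-t/2}\qquad(0\leq t\leq1).
$$
These are weights, by (F1) and the holomorphic functional calculus, and
$\|w_t\|_\infty=w_t(0)=r$. By \eqref{eq_unitary}, $K^*K=I+K^*GG^*K$, so
$w_1|K|\leq r$. Hence
$$
\Lambda_P(w_1)=r,\qquad\Lambda_P(w_0)=r/\mu>g.
$$
The function $t\mapsto\Lambda_P(w_t)$ is continuous, because $\Lambda_P$
is monotone and positively homogeneous and $w_t/w_{t'}\to1$ uniformly as
$t\to t'$. If $g=r$, take $t=1$. If $g>r$, choose $t$ with
$g<\Lambda_P(w_t)<1$. In both cases Theorem~\ref{thm_weight}(2) gives a
$Q\in\mS$ with $d_g(P,Q)=g$ and $d_\nu(P,Q)=\|w_t\|_\infty=r$.

\smallskip\noindent
(3) Let $Q$ be the plant given by Corollary~\ref{cor_realize} for
$B=rI$, rational if $P$ is. By Proposition~\ref{prop_sup},
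$\|M_P\|=1/\mu$. So $d_\nu(P,Q)=r$ and $d_g(P,Q)=r/\mu=g$.

Put $A=G_P^*G_Q$ and $B'=\tG_QG_P$. We claim that $B'/r$ is a constant
unitary matrix. Since $A$ is square and $A^*A=I-B^*B=(1-r^2)I$, we have
$(B')^*B'=I-AA^*=r^2I$. Next, $r^{-1}G_Q\in\calK_P$, so
\eqref{eq_Bezout} reads $G_PL+r^{-1}G_Q\tG_P=I$. Multiplying by $\tG_Q$
on the left and by some $K'\in\calK_Q$ on the right, we get $B'LK'=I$.
Thus $B'$ and $(B')^*=r^2(B')^{-1}$ both have entries in $H^\infty$, and
the claim follows.

Write $B'=rU$, and apply \eqref{eq_AB} first at $P$ and then at $Q$:
$$
I-T_A^*T_A=r^2M_P^2,\qquad I-T_AT_A^*=r^2U^*M_Q^2U.
$$
As $T_A$ is invertible, the left sides are unitarily equivalent. Hence
so are $M_P$ and $M_Q$, and $\muo(Q)=1/\|M_Q\|=\mu$. By
\eqref{eq_Hankel}, $\Gamma_P$ and $\Gamma_Q$ have the same rank. For a
rational plant, Kronecker's theorem identifies this rank with the
McMillan degree of the normalized symbol $\tG$, which is that of the
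plant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_converse}]
For $P\in\mS$, both Proposition~\ref{prop_norms} and \eqref{eq_upper}
were proved for all $Q\in\mG$. With constant weights they give
\eqref{eq_Vin}.

Now let $P\in\mG\setminus\mS$ and $G=G_P$. Fix $0<\lambda_0<1$. By (F2),
we can find $s_0$ with $\operatorname{Re}s_0>0$ and a unit vector
$\eta\in\mC^m$ such that $\xi=G(s_0)\eta$ has arbitrarily small norm
$\varepsilon$. We assume that $\varepsilon<\lambda_0$ and
$\lambda_0(1+\varepsilon)<1$. Let $b(s)=(s-s_0)/(s+\overline{s_0})$. By
Lemma~\ref{lem_graph}, $b$ does not divide all the $m\times m$ minors of
$G$. So $G(s_0)$ is injective, and $\varepsilon>0$. Set
$$
v=\frac{G\eta-\xi}{b},\qquad F_\lambda=G+\lambda v\eta^*
\quad(0<\lambda\leq\lambda_0).
$$
The entries of $v$ lie in $\calA\cap H^\infty=\calA_+$, and
\begin{equation}\label{eq_close}
\|F_\lambda-G\|_\infty\leq\lambda_0(1+\varepsilon)<1.
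\end{equation}

\noindent
$\underline{1}^\circ$ {\em For all but countably many $\lambda$, the
space $F_\lambda H^2$ is the graph of a plant in $\mG$.} We first check
that $v$ is not in the column span of $G$ over $\mF(\calA_+)$. Otherwise
$\xi$ would be in this span too, and $\xi/(s+1)\in\calG_P=GH^2$. Then
$\xi=Gu$ with $u/(s+1)\in H^2$ and $|u|=\varepsilon$ on $i\mR$, so that
$|u(s_0)|\leq\varepsilon<1$. But the injectivity of $G(s_0)$ forces
$u(s_0)=\eta$, a contradiction.

Since $v\eta^*$ has rank one, the vector of $m\times m$ minors of
$F_\lambda$ has the form $a+\lambda c$, where $a$ is the corresponding
vector for $G$ and $c$ has entries in $\calA_+$. By \eqref{eq_close},
$F_\lambda$ has rank $m$, and we have just seen that its column span
differs from that of $G$. So $a$ and $c$ are linearly independent over
$\mF(\calA_+)$, and some $h=a_jc_l-a_lc_j$ is not identically zero.

Let $\vartheta_\lambda$ be the greatest common inner divisor of the
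entries of $a+\lambda c$. It divides
$h=(a_j+\lambda c_j)c_l-(a_l+\lambda c_l)c_j$. For
$\lambda\neq\lambda'$, a common inner divisor of $\vartheta_\lambda$ and
$\vartheta_{\lambda'}$ divides all entries of $a$, and so is constant by
Lemma~\ref{lem_graph}. Pairwise coprime inner divisors of $h$ have
disjoint zero sets, and their singular measures are mutually singular
and dominated by that of $h$. Therefore only countably many
$\vartheta_\lambda$ are nonconstant. Also, the minor formed from the
last $m$ rows of $F_\lambda$ vanishes identically for at most one
$\lambda$. The assertion now follows from Lemma~\ref{lem_graph}.

Choose such a $\lambda$ in $[\lambda_0-\varepsilon,\lambda_0]$. Write
$F=F_\lambda$, and let $Q\in\mG$ be the plant with graph $FH^2$.

\smallskip\noindent
$\underline{2}^\circ$ {\em The $\nu$-distance is small.} We have
$G_Q=FV^{-1}$, where $F^*F=V^*V$ and $V\in GL_m(\calA_+)$. By
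\eqref{eq_close},
$\|V^{-1}\|_\infty\leq(1-\lambda_0(1+\varepsilon))^{-1}$ and
$\|I-G^*F\|_\infty<1$. In particular, $G^*G_Q$ has index zero. Since
$(I-GG^*)F=-\lambda b^*(I-GG^*)\xi\eta^*$, we get
$$
d_\nu(P,Q)\leq\frac{\varepsilon}{1-\lambda_0(1+\varepsilon)}.
$$

\noindent
$\underline{3}^\circ$ {\em The gap is large.} Let $h_0$ be a unit vector
in the scalar space $H^2\ominus bH^2$, and put
$$
f=\frac{h_0}{1+\lambda b},\qquad
\psi=(1+\lambda b^*)f=\lambda b^*h_0+(1-\lambda^2)f.
$$
The first expression for $\psi$ shows that $\|\psi\|_{L^2}=1$. As
$b^*h_0\perp H^2$, the second shows that $\psi$ is at distance $\lambda$
from $H^2$. Hence $G\eta\psi$ is a unit vector of $L^2$ at distance
$\lambda$ from $\calG_P$. The vector
$$
F\eta f=G\eta\psi-\lambda b^*f\xi\in\calG_Q
$$
differs from it in norm by at most
$\varepsilon'=\varepsilon/(1-\lambda_0)$. Thus
$$
d_g(P,Q)\geq\frac{\lambda_0-\varepsilon-\varepsilon'}{1+\varepsilon'}.
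$$

To obtain the sequence $(Q_j)$, let $\lambda_0$ tend to $1$, and for
each $\lambda_0$ take $\varepsilon$ so small that
$\varepsilon/(1-\lambda_0)$ tends to $0$.
\end{proof}

One case of Theorem~\ref{thm_main}(2) remains undecided. If $p>m$ and
$P$ is irrational, the pairs $(r,g)$ with $r=\mu g$ are limits of pairs
which occur, but we do not know whether they always occur themselves. By
Proposition~\ref{prop_norms} and Corollary~\ref{cor_realize}, this
amounts to asking whether $\|\cdot\|_P$ attains its supremum on
$\{B\in\calA_+^{p\times m}:\|B\|_\infty\leq1\}$. The obstacle is that
$M_P$ might have no maximizing vector whose inner part has entries in
$\calA_+$.

\end{document}
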